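# A short proof of the convergence rate of the kernel conditional density estimator for censored functional data, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabana, Agbokou and Gneyou (2024) state an almost complete rate of convergence for the kernel estimator of a conditional density, with a functional covariate and right-censored, algebraically α-mixing data. We show by counterexamples that the statement is false as it stands. We then prove the same rate for the same estimator after two corrections: censoring is independent of the response and covariate jointly, and a summability condition links the bandwidths to the mixing coefficients. Kernel and smoothness conditions are taken in their customary form. The summability condition is automatic for independent data. For power bandwidths and a linear small ball function it is sharp, except possibly at one critical exponent. The only result on mixing that we quote is the covariance inequality for bounded variables.

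**Key words:** conditional density; censored data; functional covariate; strong mixing; Kaplan–Meier estimator.

**AMS 2020 Mathematics Subject Classification:** 62G05; 62N01; 62R10.

**Résumé.** Nous donnons une preuve élémentaire de la vitesse de convergence presque complète énoncée par Dabana, Agbokou et Gneyou (2024), sous les conditions de régularité usuelles et après deux corrections : l'indépendance de la censure et du couple réponse–covariable, et une condition de sommabilité liant les fenêtres au mélange. Deux contre-exemples montrent qu'aucune de ces corrections ne peut être omise.

## Introduction

When a lifetime is censored, its conditional density can be estimated by a kernel average in which each uncensored observation is divided by its estimated probability of escaping censoring. The analysis of this estimator has two stochastic parts: the uniform fluctuation of the kernel sums, and the error in the Kaplan–Meier weights.

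For functional covariates, the framework of small ball probabilities and almost complete convergence is that of Ferraty and Vieu (2006). With censoring and dependence, Khardani and Thiam (2016) treat the kernel estimator of the conditional mode, and Benkhaled et al. (2020) a local linear density estimator. Our subject is Theorem 1 of Dabana et al. (2024).

The usual method is set out in detail by Guessoum and Ould-Saïd (2008) for censored regression. One splits the covariances into near and distant lags, covers the compact set by a fine net, and applies a Fuk–Nagaev inequality at each point. A law of the iterated logarithm then handles the Kaplan–Meier estimator. Dabana et al. (2024) follow this plan. Much of the work lies in the two quoted results: for the first, see the coupling proof in Rio (2017, Chapter 6).

The proof below needs neither result, no splitting of lags and no fine net. We follow the quantity $\log(1+M)$ from block to block, where $M$ is a sum of exponentials. Each increment is bounded by a covariance. This gives one maximal inequality, which controls the numerator, the denominator and the Kaplan–Meier weights.

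Several ingredients are borrowed. Alternate blocks go back to Bernstein, and for a single function our inequality is of the type proved in Rio (2017, Chapter 6). That book also uses random signs to bound sums of covariances. The logarithm of a sum of exponentials is the usual potential in sequential prediction (Cesa-Bianchi and Lugosi, 2006). Identity (12) is the inverse-weighting form of the Kaplan–Meier estimator (Satten and Datta, 2001), and Gronwall's inequality was applied to that estimator by Yang (1992).

We do not prove the theorem under its printed assumptions, because they do not suffice. Both corrections have precedents. Guessoum and Ould-Saïd (2008) and Chaouch and Khardani (2013) take the censoring independent of the response and covariate jointly. Lower bounds on the bandwidth or small ball probability in terms of the mixing exponent appear in the former paper and in Matsuoka and Torrent (2026).

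Sections 1 and 2 give the estimators and assumptions. Section 3 contains the results, Section 4 the counterexamples, and Section 5 the proofs of the lemmas. The proofs of the theorems do not use Section 4.

## 1. Construction of estimators

Let $Z_i=(X_i,Y_i,C_i)$ be a strictly stationary sequence distributed as $Z=(X,Y,C)$. The covariate $X$ lies in a semi-metric space $(\mathcal F,d)$, and the real response $Y$ has conditional density $f(\cdot|X)$. We observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbb I\{Y_i\le C_i\}$. Let $F$ and $G$ be the distribution functions of $Y$ and $C$, and put $\bar F=1-F$, $\bar G=1-G$.

Order the $T_i$, placing uncensored observations first in a tie. The Kaplan–Meier estimator of $\bar G$ is

$$\bar G_n(t)=\prod_{i:\,T_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)\quad\text{for }t<T_{(n)},$$

and is zero for $t\ge T_{(n)}$. Fix $x\in\mathcal F$ and a compact set $\mathcal S\subset\mathbb R$. Given kernels $K,H'$ and bandwidths $h_K,h_H$, put $K_x(X)=K(d(x,X)/h_K)$ and

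$$\hat f_n(y|x)=\frac{\sum_{i=1}^n\delta_i\,\bar G_n(T_i)^{-1}K_x(X_i)\,H'\big((y-T_i)/h_H\big)}{h_H\sum_{i=1}^nK_x(X_i)}.\tag{1}$$

A summand with a zero factor is taken to be zero. If (1) is still undefined, its error is counted as infinite. The mode estimator $\hat\theta_n(x)$ is a maximizer of $\hat f_n(\cdot|x)$ on $\mathcal S$.

**Definition 1.** The mixing coefficient $\alpha(l)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $k$, $E\in\sigma(Z_i:i\le k)$ and $E'\in\sigma(Z_i:i\ge k+l)$.

If $U$ and $V$ are bounded and measurable for these two σ-fields respectively, then (Ibragimov, 1962)

$$|\operatorname{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(l).\tag{2}$$

We write $U_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|U_n|>Au_n)<\infty$ for some constant $A$.

## 2. Assumptions

Let $N_x$ be a neighbourhood of $x$, and $B(x,r)$ the closed ball of radius $r$. Let $\mathcal S'\subset(-\infty,\tau]$ be a compact neighbourhood of $\mathcal S$, where $b:=\bar F(\tau)\bar G(\tau)>0$. Put $\phi_x(r)=\mathbb P(X\in B(x,r))$ and

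$$h=h_H,\qquad\phi=\phi_x(h_K),\qquad p=h\phi,\qquad\rho=h_K^{b_1}+h^{b_2}+\sqrt{\frac{\log n}{np}},$$

$$\pi_n=\frac1{n^2}+\frac{\alpha(\lceil np\rho/\log n\rceil)}{p\rho}.$$

The numbering follows Dabana et al. (2024).

**(H1)** $\phi_x(r)>0$ for every $r>0$.

**(H2)** For some $b_1,b_2>0$ and $A_x<\infty$, we have $|f(y_1|x_1)-f(y_2|x_2)|\le A_x(d(x_1,x_2)^{b_1}+|y_1-y_2|^{b_2})$ on $\mathcal S'\times N_x$.

**(H3)** $f\le\nu<\infty$ on $\mathcal S'\times N_x$.

**(H4a)** $\alpha(l)=O(l^{-a})$.

**(H4b)** The conditional densities of $(Y_i,Y_j)$ given $(X_i,X_j)$, $i\ne j$, exist and have a common bound. For some $\epsilon_1\in(0,1)$, $\sup_{i\ne j}\mathbb P(X_i,X_j\in B(x,h_K))=o(\phi^{1+\epsilon_1})$.

**(H4c)** For some $\epsilon_2\in(0,1)$, $a>(1+\epsilon_1)/(\epsilon_1\epsilon_2)$ and $p=o(n^{-\epsilon_2})$.

**(H5)** $H'$ is a Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

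**(H6)** $0<A_1\le K\le A_2<\infty$ on $[0,1]$, and $K=0$ elsewhere.

**(H7)** $h_K\to0$ and $\log n/(np)\to0$.

**(H8)** $h\to0$.

**(H9′)** $C$ is independent of $(X,Y)$.

**(H10′)** (For the mode only.) There are $\theta(x)\in\mathcal S$ and $c_0>0$ such that $f(\theta(x)|x)-f(y|x)\ge c_0(y-\theta(x))^2$ on $\mathcal S$.

**(H11)** $\sum_n\pi_n<\infty$.

**Remark 1 (Comparison with the printed assumptions).** Conditions (H1)–(H8) are the printed ones, with the following customary readings.

- The printed (H5) makes $H'$ continuous, supported in $[-1,1]$ and positive at $\pm1$, which is impossible. We require only that $H'$ be nonnegative, with integral one.
- The interval in (H6) is closed, to match the closed ball.
- (H2) and (H3) hold on a neighbourhood of $\mathcal S$. Otherwise the usual boundary bias can occur at an endpoint of $\mathcal S$.

The two corrections are (H9′) and (H11). The first replaces the printed (H9), under which $Y$ and $C$ are only conditionally independent given $X$. Condition (H10′) stands for the nondegenerate second derivative used in the original proof for the mode.

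From now on $n$ is large, and $c$ denotes positive constants that do not depend on $n$. The assumptions give $\rho\to0$ and

$$np\rho^2\ge\log n,\qquad h^{-1},\rho^{-1}\le n,\qquad a>1+1/\epsilon_1>2,\qquad p^a\le n^{-2}.\tag{3}$$

## 3. Main results

### 3.1. Almost complete convergence of the conditional density estimator

**Theorem 1.** *Under (H1)–(H8) and (H9′), there is a constant $A$ such that, for all large $n$,*

$$\mathbb P\Big(\sup_{y\in\mathcal S}|\hat f_n(y|x)-f(y|x)|>A\rho\Big)\le A\pi_n.$$

*If (H11) also holds, then*

$$\sup_{y\in\mathcal S}|\hat f_n(y|x)-f(y|x)|=O\big(h_K^{b_1}\big)+O\big(h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\log n}{nh_H\phi_x(h_K)}}\right).\tag{4}$$

**Remark 2.** Since $np\rho/\log n\ge1/\rho\to\infty$, (H11) is automatic for independent or finitely dependent data. In general, (H4a) gives

$$\pi_n\le n^{-2}+cn(\log n)^a(np\rho)^{-(a+1)}.$$

Hence (H11) holds whenever $np\rho\ge n^{2/(a+1)+\eta}$ for some $\eta>0$. Proposition 2 shows that the exponent $2/(a+1)$ cannot be lowered.

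**Proof of Theorem 1.** Write $Pg=\mathbb Eg(Z)$ and $P_ng=n^{-1}\sum_{i\le n}g(Z_i)$. Define the following functions of $Z$:

$$\chi=hK_x(X),\qquad\zeta=\frac{\delta K_x(X)\,\mathbb I\{Y\in\mathcal S'\}}{\bar G(Y)},\qquad\psi_y=\zeta\,H'\Big(\frac{y-Y}h\Big).$$

For $y\in\mathcal S$ and large $n$, the ratio $\tilde f_n(y)=P_n\psi_y/P_n\chi$ is (1) with $\bar G$ in place of $\bar G_n$. We use two lemmas, proved in Section 5 under (H1)–(H8) and (H9′).

**Lemma 1.** *Outside an event of probability $O(\pi_n)$,*

$$|(P_n-P)\chi|+\sup_{y\in\mathbb R}|(P_n-P)\psi_y|\le cp\rho.$$

**Lemma 2.** *Outside an event of probability $O(n^{-2})$, we have $T_{(n)}>\tau$ and*

$$\sup_{t\le\tau}\big|\bar G_n(t)^{-1}-\bar G(t)^{-1}\big|\le c\rho.$$

By (H9′), $\mathbb E(\delta|X,Y)=\bar G(Y-)$. This equals $\bar G(Y)$ almost surely, because $Y$ has a density. For $y\in\mathcal S$ we therefore have

$$P\psi_y=\mathbb E\Big[\chi\int H'(t)f(y-ht|X)\,dt\Big],$$

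and (H2) gives $|P\psi_y-f(y|x)P\chi|\le A_x\rho\,P\chi$.

Work outside the two exceptional events. Since $P\chi\ge A_1p$, Lemma 1 gives $P_n\chi\ge P\chi/2$. Thus, uniformly on $\mathcal S$,

$$|\tilde f_n(y)-f(y|x)|\le\frac2{P\chi}\Big(|(P_n-P)\psi_y|+\nu|(P_n-P)\chi|+A_x\rho\,P\chi\Big)\le c\rho.$$

All summands are nonnegative and $\bar G\le1$, so Lemma 2 gives

$$|\hat f_n(y|x)-\tilde f_n(y)|\le c\rho\,\tilde f_n(y)\le c\rho(\nu+c\rho).$$

This proves the probability bound. Summing it over $n$ gives (4). ■

### 3.2. Convergence of the mode estimator

**Theorem 2.** *Under (H1)–(H8), (H9′), (H10′) and (H11), we have $\hat\theta_n(x)-\theta(x)=O_{a.co.}(\sqrt\rho)$.*

**Proof of Theorem 2.** This is the standard argument. Since $\hat f_n(\hat\theta_n(x)|x)\ge\hat f_n(\theta(x)|x)$,

$$c_0\big(\hat\theta_n(x)-\theta(x)\big)^2\le f(\theta(x)|x)-f(\hat\theta_n(x)|x)\le2\sup_{y\in\mathcal S}|\hat f_n(y|x)-f(y|x)|.$$

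Apply Theorem 1. ■

## 4. Study of two counterexamples

In both examples $\mathcal F=\mathbb R$, $x=0$, $\mathcal S=[1/4,3/4]$, $K=\mathbb I_{[0,1]}$ and $H'(t)=\frac34(1-t^2)_+$. The pair $(X,Y)$ is uniform on $[0,1]^2$. Thus $\phi=h_K$ and $f=1$ near $\mathcal S$, so (H2) holds for all $b_1,b_2$.

### 4.1. Conditional independence does not suffice

**Proposition 1.** *There are independent observations satisfying (H1)–(H8), (H11) and the printed (H9) for which $\hat f_n(1/2|0)\to2$ almost surely, although $f(1/2|0)=1$.*

**Proof.** Take $h_K=h_H=n^{-1/4}$. Let $C=2$ if $X\le1/2$, and $C=1/4$ otherwise. As $C$ is a function of $X$, (H9) holds. Almost surely $T_{(n)}\to1$, and on $[1/4,T_{(n)})$

$$\bar G_n=1-\frac{\#\{i\le n:X_i>1/2,\ Y_i>1/4\}}{\#\{i\le n:Y_i>1/4\}}\longrightarrow\frac12.$$

For large $n$, no observation with $K_x(X_i)\ne0$ is censored. Hence $\hat f_n(1/2|0)$ is $2+o(1)$ times the estimator built from the complete sample. The latter tends to $1$, by Theorem 1 with $C\equiv2$. ■

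### 4.2. The bandwidth condition cannot be omitted

Let $h_K=n^{-u_1}$ and $h_H=n^{-u_2}$, with $u_1,u_2>0$ and $2/a<\gamma:=u_1+u_2<1$. Then (H4c) holds with $\epsilon_1$ close to $1$ and $\epsilon_2$ slightly below $\gamma$. Moreover

$$\lambda:=np\rho=n^{s+o(1)},\qquad s=1-\gamma-\min\{u_1b_1,\ u_2b_2,\ (1-\gamma)/2\}.$$

If $s>2/(a+1)$, then (H11) holds by Remark 2.

**Proposition 2.** *If $s<2/(a+1)$, there is a stationary sequence satisfying (H1)–(H8) and (H9′) such that, for every $A$ and all large $n$,*

$$\mathbb P\big(|\hat f_n(1/2|0)-1|>A\rho\big)\ge\frac1{20n}.$$

*In particular, (4) fails.*

For example, take $b_1=b_2=1$ and $h_K=h_H=n^{-1/4}$. The printed assumptions allow every $a>4$. The conclusion holds under (H9′) for $a>7$, but can fail for each $a\in(4,7)$, even without censoring.

**Proof.** *Construction.* Take $C\equiv2$ and $s<\sigma<\min\{2/(a+1),1-\gamma\}$. Put

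$$\ell_k=\lceil2^{\sigma k}\rceil,\qquad Q_k=[0,2^{-u_1k}]\times[\tfrac12,\tfrac12+2^{-u_2k-1}].$$

These boxes are nested, with areas $|Q_k|=2^{-\gamma k-1}$. As $\sigma<2-2\gamma$, there is $k_0\ge1$ with $\sum_{k\ge k_0}\ell_k4^{-k}|Q_k|^{-2}\le1/4$.

Let $(J_t)_{t\in\mathbb Z}$ be independent marks, equal to $k\ge k_0$ with probability $4^{-k}$ and to $0$ otherwise. A mark $k\ge k_0$ at time $t$ *covers* the times $t,\dots,t+\ell_k-1$. Let $\kappa_i$ be the largest mark covering $i$, or $0$ if there is none. It is almost surely finite, and $\mu_k:=\mathbb P(\kappa_i=k)\le\ell_k4^{-k}$ for $k\ge k_0$. In particular $\mu_0:=\mathbb P(\kappa_i=0)\ge3/4$.

Define probability densities on $[0,1]^2$ by

$$f_k=\mathbb I_{Q_k}/|Q_k|\quad(k\ge k_0),\qquad f_0=\mu_0^{-1}\Big(1-\sum_{k\ge k_0}\mu_kf_k\Big).$$

Note that $3/4\le f_0\le1/\mu_0$. Given the marks, draw the pairs $(X_i,Y_i)$ independently with densities $f_{\kappa_i}$, using a separate random seed at each time.

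*Assumptions.* The sequence is stationary with uniform marginal. Two distinct pairs have joint density $\mathbb E[f_{\kappa_i}(z)f_{\kappa_j}(z')]$. This is at least $\frac12(\frac34)^2$, and at most $\mathbb E\|f_{\kappa_i}\|_\infty^2\le\frac43+\frac14$. Hence (H4b) holds for every $\epsilon_1<1$.

Erasing the marks at times $t\le0$ makes the observations at times $i\ge l$ independent of the original ones at times $i\le0$. It changes them only if an erased mark covers some $i\ge l$. Since $\ell_k4^{-k}\le2\cdot2^{-\sigma ak}$,

$$\alpha(l)\le2\sum_{k:\,\ell_k>l}\ell_k4^{-k}\le cl^{-a}.$$

*Lower bound.* Let $2^{k-1}<n\le2^k$ and $1\le t\le n/2$. For large $n$, the set $I_t=\{t,\dots,t+\ell_k-1\}$ lies in $\{1,\dots,n\}$. The function $g=\psi_{1/2}-\chi$ has mean zero. Let $E_t$ be the event on which

$$\Big|\sum g(Z_i)\Big|\le\lambda,\qquad\sum K_x(X_i)\le2n\phi,\qquad\sum\mathbb I\{Y_i>3/4\}>0,$$

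where the sums run over $\{1,\dots,n\}\setminus I_t$. By (7) below, their variances are $O(np)=o(\lambda^2)$, $O(n\phi)$ and $O(n)$. Chebyshev's inequality gives $\mathbb P(E_t)\to1$ uniformly in $t$.

The observations outside $I_t$ have the same law given $J_t=k$ as given $J_t=0$. Since $\mathbb P(J_t=0)\ge3/4$, it follows that $\mathbb P(E_t|J_t=k)\ge1/2$ for large $n$.

If $J_t=k$, every $i\in I_t$ has $(X_i,Y_i)\in Q_k$, and so $g(Z_i)\ge9/16-h\ge1/4$. Also $\ell_k\le n\phi$. On $E_t\cap\{J_t=k\}$ all the relevant Kaplan–Meier weights equal $1$, and

$$\hat f_n(1/2|0)-1\ge\frac{\ell_k/4-\lambda}{3np}=\frac\rho3\Big(\frac{\ell_k}{4\lambda}-1\Big).$$

This exceeds $A\rho$ for large $n$, because $\sigma>s$. By Bonferroni's inequality, the union of these events over $t$ has probability at least

$$\tfrac12\lfloor n/2\rfloor4^{-k}-n^216^{-k}\ge\frac1{20n}.\qquad■$$

## 5. Appendix

Both lemmas of Section 3 follow from the next inequality. Its mixing term involves a bound $L$ on the sum of the functions' absolute values, rather than their number.

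**Lemma 3.** *Fix $B\ge1$ and let $v\in[p,1]$. Let $g_1,\dots,g_N$, with $N\le Bn$, be measurable functions of $Z$ such that*

$$|g_j|\le B,\qquad\sum_j|g_j|\le L,\qquad P|g_j|\le Bv,\qquad\mathbb E|g_j(Z_1)g_j(Z_i)|\le Bv^{1+\epsilon_1}\quad(i\ge2).\tag{5}$$

*Put $m=\lceil nv\rho/\log n\rceil$. Under (H1)–(H8), for large $n$,*

$$\mathbb E\left(\frac{\max_j|(P_n-P)g_j|}{v\rho}-A\right)_+\le A\left(\frac1{n^2}+\frac{L\,\alpha(m)}{v\rho}\right),\tag{6}$$

*where $A$ depends only on $B$ and the constants in (H4). The functions, $v$ and $L$ may depend on $n$.*

**Proof of Lemma 3.** Divide the functions by $B$ and adjoin their negatives. We may then assume $|g_j|\le1$ and drop the absolute value in (6).

By (2) and (5), for $l\ge1$,

$$|\operatorname{Cov}(g_j(Z_1),g_j(Z_{1+l}))|\le c\min(v^{1+\epsilon_1},l^{-a})\le cv\,l^{-a\epsilon_1/(1+\epsilon_1)}.$$

The second step bounds a minimum by a weighted geometric mean. The result is summable in $l$ by (3). Since also $Pg_j^2\le cv$, every finite set $I$ of indices satisfies

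$$\operatorname{Var}\sum_{i\in I}g_j(Z_i)\le cv|I|.\tag{7}$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $I_1,\dots,I_r$ be either the odd-numbered or the even-numbered blocks, and put

$$V_{kj}=\frac1{2m}\sum_{i\in I_k}g_j(Z_i),\qquad\xi_{kj}=\frac{e^{V_{kj}}}{\mathbb Ee^{V_{kj}}},\qquad M_k=\frac1{n^3}\sum_j\xi_{1j}\cdots\xi_{kj}.$$

Thus $M_0=N/n^3$. By concavity of the logarithm,

$$\log(1+M_k)-\log(1+M_{k-1})\le\sum_jw_j(\xi_{kj}-1),\qquad w_j=\frac{n^{-3}\xi_{1j}\cdots\xi_{k-1,j}}{1+M_{k-1}}.\tag{8}$$

The weights $w_j$ are positive, have sum at most $1$, and depend only on the earlier blocks.

Put $\eta_j=(e^{V_{kj}}-1)/\mathbb Ee^{V_{kj}}$, which differs from $\xi_{kj}$ by a constant. Since $|V_{kj}|\le1/2$, we have $|\eta_j|\le3|V_{kj}|$, and so $\sum_j|\eta_j|\le3L/2$. As $\mathbb E\xi_{kj}=1$, the sum in (8) has expectation

$$\sum_j\operatorname{Cov}(w_j,\eta_j)=2^{-N}\sum_{\varepsilon\in\{\pm1\}^N}\operatorname{Cov}\Big(\sum_j\varepsilon_jw_j,\ \sum_j\varepsilon_j\eta_j\Big)\le6L\,\alpha(m),$$

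by (2). For $k=1$ the expectation is zero. Summing over $k$ gives

$$\mathbb E\log(1+M_r)\le cn^{-2}+6L\,\frac nm\,\alpha(m).\tag{9}$$

Now let $U=\max_j\sum_{i\in I_1\cup\dots\cup I_r}(g_j(Z_i)-Pg_j)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$\log\mathbb Ee^{V_{kj}}\le\mathbb EV_{kj}+\operatorname{Var}V_{kj}.$$

By (7) and (3), $\sum_k\operatorname{Var}V_{kj}\le cnv/m^2\le c\log n$. Keeping in $M_r$ only an index $j$ that attains $U$, we obtain

$$\log(1+M_r)\ge\Big(\frac U{2m}-c\log n\Big)_+.\tag{10}$$

Combine (9) and (10), multiply by $2m/(nv\rho)$, and use $m\log n\le2nv\rho$. This proves (6) with $U/n$ in place of the maximum. Adding the bounds for the odd and even blocks completes the proof. ■

**Proof of Lemma 1.** Let $H''$ be a bounded Borel version of the derivative of the Lipschitz function $H'$, vanishing outside $[-1,1]$. For $\Lambda\in\{H',H''\}$ and $t\in[0,1]$, put

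$$g_j=\zeta\,\Lambda(j+t-Y/h)\quad(j\in\mathbb Z),\qquad W(\Lambda,t)=\max_j|(P_n-P)g_j|.$$

These functions are uniformly bounded, and only $O(1/h)=O(n)$ of them are not identically zero. At most three are nonzero at any point, so we may take $L=O(1)$.

Each $g_j$ vanishes unless $X\in B(x,h_K)$ and $Y$ lies in the intersection of $\mathcal S'$ with an interval of length $2h$. Hence (H3) and (H4b) give

$$P|g_j|\le cp,\qquad\mathbb E|g_j(Z_1)g_j(Z_i)|\le ch^2\phi^{1+\epsilon_1}\le cp^{1+\epsilon_1}.$$

Lemma 3 with $v=p$ yields, uniformly in $t$,

$$\mathbb E\Big(\frac{W(\Lambda,t)}{p\rho}-A\Big)_+\le c\pi_n.\tag{11}$$

Write any $y$ as $(j+u)h$ with $j\in\mathbb Z$ and $0\le u<1$. Then

$$\psi_y=\zeta H'(j-Y/h)+\int_0^u\zeta H''(j+t-Y/h)\,dt,$$

and therefore

$$\sup_y|(P_n-P)\psi_y|\le W(H',0)+\int_0^1W(H'',t)\,dt.$$

By (11) and Fubini's theorem,

$$\mathbb E\Big(\frac{\sup_y|(P_n-P)\psi_y|}{p\rho}-2A\Big)_+\le c\pi_n.$$

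Markov's inequality gives the bound for $\psi_y$. The single function $\chi$ also satisfies (5) with $v=p$ and $L=O(1)$, so Lemma 3 and Markov's inequality give the bound for $\chi$. ■

**Proof of Lemma 2.** For $t\le\tau$, put

$$R_n(t)=P_n\mathbb I\{T>t\},\qquad F_n(t)=P_n\frac{\delta\,\mathbb I\{T\le t\}}{\bar G(T-)}.$$

By (H9′), their means are $\bar F(t)\bar G(t)$ and $F(t)$. Let

$$\Delta=\sup_{t\le\tau}\big(|R_n(t)-\bar F(t)\bar G(t)|+|F_n(t)-F(t)|\big).$$

*Step 1: $\Delta\le c\rho$ outside an event of probability $O(n^{-2})$.* Both $1-R_n(t)$ and $F_n(t)$ have the form $P_n[\omega\,\mathbb I\{T\le t\}]$ with $0\le\omega\le1/b$. We bracket as in the Glivenko–Cantelli theorem. Take $\emptyset$, $\mathbb R$, and the open and closed left half-lines ending at the quantiles of $T$ of orders $j/\lceil1/\rho\rceil\in(0,1)$. Every $(-\infty,t]$ lies between two of these sets whose probabilities differ by at most $\rho$. Up to an error $\rho/b$, each supremum is thus bounded by a maximum over $O(1/\rho)$ bounded functions.

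Apply Lemma 3 with $v=1$ and $L=O(1/\rho)$. By (3), $m\ge1/(p\rho)$, and

$$L\,\alpha(m)/\rho\le cp^a\rho^{a-2}\le cn^{-2}.$$

Markov's inequality proves the claim.

*Step 2: a deterministic bound.* Suppose $\Delta\le b/2$. Then $R_n\ge b/2$ on $(-\infty,\tau]$, so $T_{(n)}>\tau$. For $t\le\tau$,

$$\frac{R_n(t)}{\bar G_n(t)}+P_n\frac{\delta\,\mathbb I\{T\le t\}}{\bar G_n(T-)}=1.\tag{12}$$

Indeed, this holds before $T_{(1)}$. At an observed time $t$, suppose that $r$ observations have $T_i\ge t$, and that $d_1$ uncensored and $d_0$ censored ones have $T_i=t$. Then $\bar G_n$ is multiplied by $(r-d_1-d_0)/(r-d_1)$. The first term of (12) therefore loses $d_1/(n\bar G_n(t-))$, which is exactly what the second gains.

Put $D=1/\bar G_n-1/\bar G$. By (12),

$$R_n(t)D(t)+P_n\big[\delta\,\mathbb I\{T\le t\}D(T-)\big]=1-\frac{R_n(t)}{\bar G(t)}-F_n(t).$$

The right side is at most $\Delta/b$ in absolute value. Hence

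$$|D(t)|\le\frac2b\,\Gamma(t),\qquad\text{where}\quad\Gamma(t)=\frac\Delta b+P_n\big[\mathbb I\{T\le t\}|D(T-)|\big].$$

The same inequality holds for left limits. The step function $\Gamma$ starts at $\Delta/b$, and at a time shared by $k$ observations it satisfies

$$\Gamma(t)\le\Big(1+\frac{2k}{bn}\Big)\Gamma(t-)\le e^{2k/(bn)}\,\Gamma(t-).$$

There are $n$ observations in all, so $\sup_{t\le\tau}|D(t)|\le2b^{-2}e^{2/b}\Delta$. Since $\rho\to0$, Step 1 finishes the proof. ■

## Conclusion

Under (H1)–(H8), (H9′) and (H11), the rate stated by Dabana et al. (2024) follows from one maximal inequality, proved with the concavity of the logarithm and the covariance bound (2). Neither correction to the assumptions can be omitted. For the power bandwidths of Section 4.2, the rate holds when $s>2/(a+1)$ and can fail when $s<2/(a+1)$. We have not settled the case of equality.
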